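# Tight Subexponential Rates for Ill-Conditioned Difference-of-Convex Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Known bounds on the critical distance for difference-of-convex (DC) algorithms, including DCA-PAGE, grow polynomially with a smoothness constant. We determine what it costs to make this dependence polylogarithmic. Consider $g-h$ on $\mathbb R^n$ with initial gap $\Delta$, where $g$ is convex and $h$ is convex, $M$-Lipschitz and $L_h$-smooth. Put $R=M/\varepsilon$ and $\Gamma=L_h\Delta/\varepsilon^2$. We give a randomized algorithm that finds an $\varepsilon$-critical point with $(R\log\Gamma)^{\mathcal O(\sqrt n)}$ convex subproblems and first-order calls, whereas the known bound for DCA is $\mathcal O(\Gamma)$. The exponent $\sqrt n$ is optimal. For $R\ge\sqrt n$, every randomized algorithm needs $\min\{\Gamma,R^{\sqrt n}\}^{\Omega(1)}$ calls, even if $g$ is a known diagonal quadratic. The method combines with PAGE in the finite-sum and online settings and keeps its gradient complexity.

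## I. INTRODUCTION

Nguyen, Yurtsever, Sra and Toh [1] consider the problem
$$
\min_{x\in\mathbb R^n}F(x)=G(x)-H(x)+r_1(x)-r_2(x), \tag{M}
$$
where all four functions are convex and $H$ is an average of $N$ smooth functions $h_i$, or an expectation. Their method, DCA-PAGE, combines the difference-of-convex algorithm (DCA) [2] with the PAGE estimator [3]. They analyze it under two measures of optimality. The bound for the gap function allows any $r_2$. The bound for the critical distance requires $r_2$ to be $L_{r_2}$-smooth and grows like $L_{r_2}^2$.

A concave regularizer often has a moderate Lipschitz constant and a very large smoothness constant. For instance, rounding a kink at width $t$ preserves the former and makes the latter of order $1/t$. This suggests a question:

> If $r_2$ is Lipschitz, can the critical distance be reduced at a cost that depends only polylogarithmically on $L_{r_2}$? How must such a cost grow with the dimension?

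The difficulty is already present in the deterministic problem
$$
\min_{x\in\mathbb R^n} f(x)=g(x)-h(x), \tag{P}
$$
where $h$ plays the role of $r_2$. Convex optimization suggests a cost polynomial in $n$, and black-box local search suggests one exponential in $n$. We show that the cost is exponential in $\sqrt n$.

### A. Contributions

We introduce DCA-RAS, a recursive variant of DCA that linearizes $h$ with *random approximate subgradients*.

- **Subexponential Complexity:** For every convex $g$, DCA-RAS finds an $\varepsilon$-critical point of (P) with $(R\log\Gamma)^{\mathcal O(\sqrt n)}$ calls. This follows from a bound on a relaxed gap function that needs no smoothness.
- **Matching Lower Bound:** The exponent is optimal up to a constant factor. For example, at $R=n$ and $\Gamma=2^n$ the complexity is $2^{\Theta(\sqrt n\log n)}$, while the bound for DCA is $\mathcal O(2^n)$. In particular, no algorithm is polynomial in $n$, $R$ and $\log\Gamma$.
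- **Finite-sum and Online Settings:** For (M), the number of gradient computations is independent of $L_{r_2}$, and all other work depends on it only through its logarithm.

**Table I. Calls needed to reach critical distance $\varepsilon$, excluding gradients of $H$.** Here $\rho$ is the strong convexity parameter of [1].

| Algorithm | Problem | Calls |
|---|---|---|
| DCA [4], [5] | (P) | $\mathcal O(\Gamma)$ |
| DCA-RAS (Corollary 9) | (P) | $(R\log\Gamma)^{\mathcal O(\sqrt n)}$ |
| Any algorithm, $R\ge\sqrt n$ (Theorem 11) | (P) | $\min\{\Gamma,R^{\sqrt n}\}^{\Omega(1)}$ |
| DCA-PAGE [1] | (M) | $\mathcal O\big((L+L_{r_2})^2\Delta_0/(\rho\varepsilon^2)\big)$ |
| DCA-RAS with PAGE (Theorem 10) | (M) | $\lceil L\Delta_0/\varepsilon^2\rceil\,(R\log(2+L_{r_2}/L))^{\mathcal O(\sqrt n)}$ |

### B. Related Work

Sharp rates for DCA with one smooth component appear in [4], [5]. These papers and [1], [6] use gap functions when smoothness fails. Another option is to compare subgradients at two nearby points, at a cost polynomial in their inverse distance [7], [8]. Trapping methods improve on gradient descent in low dimension, but remain polynomial in the smoothness constant [9], [10]. For general Lipschitz functions, lower bounds exponential in $n$ are known for near-stationarity [11] and for deterministic Goldstein stationarity [12], [13]. We know of no earlier subexponential bound of the kind proved here.

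Our proofs use several existing ideas. Approximate subgradients of $h$ appear in the global optimality condition of [14], and randomly chosen nearly active pieces appear in [15]. Accumulating small penalties is the device behind the variational principle of [16]. Sampling before descending is due to Aldous [17]. Our recursion has a shape similar to that of the subexponential simplex rules [18], [19], with the volume of an approximate subdifferential as the measure of progress. The lower bound uses a hidden path, as in [20], and the usual argument that queries reveal a random chain one link at a time [21].

### C. Notations

The norm is Euclidean, and $\mathbb B(x,r)$ is the closed ball with center $x$ and radius $r$. We write $\log$ for $\log_2$. Constants in $\mathcal O$, $\Omega$ and $\Theta$ are absolute. For (M), we set $\Delta_0=F(x^0)-\inf F$.

## II. PRELIMINARIES

**Assumption 1.** The function $g$ is proper, closed and convex, and $h:\mathbb R^n\to\mathbb R$ is convex and $M$-Lipschitz. We are given $x^0\in\operatorname{dom}g$ and $\Delta>0$ with $f(x^0)-\inf f\le\Delta$.

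**Assumption 2.** The function $h$ is $L_h$-smooth.

We put $R=M/\varepsilon$ and $\Gamma=L_h\Delta/\varepsilon^2$. Enlarging $M$ and $L_h$ if necessary, we take $R,\Gamma\ge2$.

A *call* is one of two operations:

- evaluating $h$ and one of its subgradients at a point;
- minimizing $g(u)-\langle y,u\rangle+\sum_i\eta_i\|u-x_i\|$, with $\eta_i\ge0$, over a ball or over $\mathbb R^n$, and obtaining a minimizer and its value.

**Definition 3 (Critical Distance).** Let $d(x)=\operatorname{dist}(\partial h(x),\partial g(x))$. A point is $\varepsilon$-critical if $d(x)\le\varepsilon$. For (M), we apply this definition to $G+r_1$ and $H+r_2$.

**Definition 4 (Relaxed Gap).** For $w\in\partial h(x)$, let
$$
\operatorname{gap}_\varepsilon(x,w)=\sup_u\ \{g(x)-g(u)-\langle w,x-u\rangle-\varepsilon\|u-x\|\}.
$$

This quantity connects the two measures in [1]. At $\varepsilon=0$ it is the DC gap, with the subgradient taken at the current point. It vanishes exactly when $\operatorname{dist}(w,\partial g(x))\le\varepsilon$.

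We use two classical algorithms.

**Lemma 5.**

(a) [22], [23] Let $K$ be convex with $\mathbb B(w,\gamma)\subset K\subset\mathbb B(0,2)$, where $w$ and $\gamma$ are known. Suppose a membership test for $K$ errs only within distance $\zeta$ of its boundary. A point whose law is within total variation distance $\mu$ of uniform on $K$ can be generated with $\operatorname{poly}(n,1/\gamma,1/\mu)$ tests, where $\log(1/\zeta)=\operatorname{poly}(n,1/\gamma,1/\mu)$ suffices.

(b) [24] The ellipsoid method minimizes a convex $C$-Lipschitz function over a ball of radius $r$ to accuracy $\alpha$ with $\mathcal O(n^2\log(2+Cr/\alpha))$ first-order evaluations.

## III. DCA-RAS ALGORITHM

Fix $0<\delta\le\Delta$. After dividing $g,h,\varepsilon,\delta,\Delta$ by $M$, we may assume $M=1$. Set
$$
B=\lceil\log(4\Delta/\delta)\rceil,\qquad \eta=\varepsilon/B,\qquad \gamma=\eta/16,\qquad J=\lceil32/\eta\rceil,
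$$
$$
D=\lceil\sqrt n\rceil,\qquad P=(BJ)^D,\qquad Q=\left\lceil 2J^D\ln\big(2P(5J)^n\big)\right\rceil .
$$
With $\mathcal X=\mathbb B(x^0,4\Delta/\eta)$, define the convex set of approximate subgradients
$$
K(x,\alpha)=\{y\in\mathbb B(0,2):\ h(u)\ge h(x)+\langle y,u-x\rangle-\gamma\|u-x\|-\alpha\ \text{ for all }u\in\mathcal X\}.
$$

The routine below tries to decrease $q-h$ by a *target* $\tau$, starting from a *center* $x$. It first moves to the best of many randomized DCA steps. It then requests half of the target in one recursive invocation, and the rest in small pieces.

> **Algorithm 1: DCA-RAS**
>
> Run $\mathrm{Descend}(g,x^0,2\Delta)$. Restart from scratch if a run requires more than $P$ invocations.
>
> $\mathrm{Descend}(q,x,\tau)$:
>
> 1. Set $q^+=q+\eta\|\cdot-x\|$.
> 2. If $\tau\le\delta$, take $w\in\partial h(x)$ and $z\in\arg\min\,(q^+-\langle w,\cdot\rangle)$. Return $z$ if $q^+(x)-q^+(z)-\langle w,x-z\rangle\ge\tau$. If this inequality fails, **stop the algorithm and output** $(x,w)$.
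> 3. Draw independent $y_1,\dots,y_Q$, each within total variation distance $J^{-D}/2$ of uniform on $K(x,8\tau/\eta)$.
> 4. Compute $c_j\in\arg\min\{q^+(u)-\langle y_j,u\rangle:\ u\in\mathbb B(x,\tau/\eta)\}$ for each $j$.
> 5. Let $z$ minimize $q^+-h$ over $\{x,c_1,\dots,c_Q\}$, and set $\tau'=\tau/2$.
> 6. While $(q-h)(z)>(q-h)(x)-\tau$: set $z\leftarrow\mathrm{Descend}(q^+,z,\tau')$, then $\tau'\leftarrow\eta\tau/64$.
> 7. Return $z$.

The invocations form a tree. We distinguish the *first child* of an invocation from its *later children*, and we call $K(x,8\tau/\eta)$ its *body*.

## IV. CONVERGENCE ANALYSIS

We begin with properties that hold for every outcome of the sampling. All proofs are in the Appendix.

**Lemma 6.** Under Assumption 1, the following hold for a run without restarts.

(a) An invocation that returns $z$ satisfies $(q-h)(z)\le(q-h)(x)-\tau$. It has at most $J$ later children, whether or not it returns. The centers of all its children lie in $\mathbb B(x,\tau/\eta)$.

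(b) The tree has depth at most $B-1$, and all centers and all points $c_j$ lie in $\mathcal X$.

(c) The run ends with an output satisfying $f(x)\le f(x^0)$ and $\operatorname{gap}_\varepsilon(x,w)\le\delta$.

The key observation is that the first child rules out all sampled slopes at once.

**Lemma 7.** If $z$ is the center of a later child of $\mathrm{Descend}(q,x,\tau)$, then $K(z,\tau/4)$ contains none of $y_1,\dots,y_Q$.

Consequently, the body of a later child is smaller in volume than that of its parent by a factor $J^{D}$, with high probability. All bodies have volumes within a factor $J^n$ of each other. A branch of the tree can therefore pass to a later child only about $\sqrt n$ times.

### A. Deterministic Objective

**Theorem 8.** Under Assumption 1, DCA-RAS outputs $x$ and $w\in\partial h(x)$ with $f(x)\le f(x^0)$ and $\operatorname{gap}_\varepsilon(x,w)\le\delta$. Its expected number of calls is
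$$
\big(R\log(4\Delta/\delta)\big)^{\mathcal O(\sqrt n)}.
$$

Smoothness enters only through the choice of $\delta$.

**Corollary 9.** Under Assumptions 1 and 2, an $\varepsilon$-critical point $\hat x$ with $f(\hat x)\le f(x^0)$ can be found with $(R\log\Gamma)^{\mathcal O(\sqrt n)}$ calls in expectation. The same holds if $g$, instead of $h$, is $L_h$-smooth.

### B. Finite-sum and Online Settings

For (M), assume as in [1] that
$$
\mathbb E_i\|\nabla h_i(x)-\nabla h_i(y)\|^2\le L^2\|x-y\|^2 .
$$
In the online setting, assume also that the stochastic gradients have variance at most $\sigma^2$.

Let $v^t$ be the PAGE estimator of $\nabla H(x^t)$. At $t=0$, and afterwards with probability $p$, it is a batch gradient of size $b$. Otherwise it equals $v^{t-1}$ plus the average of $b'$ independently sampled differences $\nabla h_i(x^t)-\nabla h_i(x^{t-1})$.

At iteration $t$, consider (P) with
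$$
g_t=G+r_1-\langle v^t,\cdot\rangle+2L\|\cdot-x^t\|^2,\qquad h=r_2 .
$$
Take one DCA step from $x^t$. From the resulting point, apply Corollary 9 with accuracy $\varepsilon/2$ and $\Delta=M^2/(2L)$, and call its output $x^{t+1}$.

**Theorem 10.** Let $r_2$ be $M$-Lipschitz and $L_{r_2}$-smooth, and let $0<\Delta_0<\infty$. Use full gradients ($b=N$) in the finite-sum setting and $b=\lceil432\sigma^2/\varepsilon^2\rceil$ in the online setting. Choose
$$
b'=\lceil\sqrt b\rceil,\qquad p=1/b',\qquad T=\lceil288L\Delta_0/\varepsilon^2\rceil .
$$
Then a uniformly random $\hat x\in\{x^1,\dots,x^T\}$ satisfies $\mathbb E\,d(\hat x)\le\varepsilon$. The expected number of gradient computations is $\mathcal O(b+\sqrt b\,L\Delta_0\varepsilon^{-2})$, and the expected number of other calls is
$$
T\,\big(R\log(2+L_{r_2}/L)\big)^{\mathcal O(\sqrt n)}.
$$

## V. LOWER BOUND

We now let the algorithm know $g$ completely, so that all convex subproblems are free. Only first-order evaluations of $h$ are counted. The queries and the output may be arbitrary points.

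**Theorem 11.** There is an absolute constant $C_0$ with the following property. Let $n\ge10$, and let $M,L_h,\Delta,\varepsilon$ satisfy $R\ge\max\{C_0,\sqrt n\}$ and $\Gamma\ge C_0$. There is a strongly convex diagonal quadratic $g$ such that, for every randomized algorithm making fewer than
$$
\min\left\{\Gamma,\ R^{\lfloor\sqrt{n/10}\rfloor}\right\}^{1/40}
$$
evaluations, some $h$ satisfies Assumptions 1 and 2 with $x^0=0$ and makes the output $\varepsilon$-critical with probability at most $1/10$.

The hard instance is a counter with about $\sqrt n$ digits. Each digit uses about $\sqrt n$ coordinates and has its own length scale. Advancing a digit requires a secret key, which is revealed only after all finer digits have completed a fresh count.

**Corollary 12.** In the range of Theorem 11, suppose also that $\log\Gamma\le R^3$. Then the optimal worst-case expected number of calls for finding an $\varepsilon$-critical point is
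$$
\min\{\Gamma,\ R^{\sqrt n}\}^{\Theta(1)}.
$$

**Remark 13.** Theorem 11 applies to (M) with $G=H=0$, $r_1=g$ and $r_2=h$. It also separates the two measures of optimality. Since $\operatorname{gap}_0(x^0,w)\le\Delta$, we can make the gap at the starting point arbitrarily small by decreasing $\Delta$ with $M$, $\varepsilon$ and $\Gamma$ fixed. The lower bound for the critical distance does not change.

## VI. CONCLUSIONS AND FUTURE WORK

For a Lipschitz concave part, polynomial dependence on smoothness can be exchanged for a cost exponential in $\sqrt n$, and this exponent is optimal. The results concern worst-case complexity, and we do not propose DCA-RAS as a practical solver. We have not determined the constant in the exponent, the complexity for $R<\sqrt n$, or whether a deterministic method can match Theorem 8.

# Appendix

## VII. PROOFS OF LEMMAS 6 AND 7

All subproblems have minimizers. In Step 4, the ball is compact and meets the domain of $q^+$. In Step 2, the subgradient inequality gives
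$$
g(u)-\langle w,u\rangle\ge\inf f+h(x)-\langle w,x\rangle \quad\text{for all }u, \tag{1}
$$
so adding a norm penalty makes the objective coercive.

**Proof of Lemma 6.** Targets at least halve from parent to child. At depth $B-1$ they are at most $4\Delta2^{-B}\le\delta$, which bounds the depth.

The decrease in (a) follows from the subgradient inequality in Step 2 and from the loop condition in Step 6. In particular, each child that returns decreases $q^+-h$ by its own target. Throughout the loop, therefore,
$$
(q-h)(z)+\eta\|z-x\|=(q^+-h)(z)\le(q-h)(x). \tag{2}
$$
Together with the loop condition, this gives $\|z-x\|<\tau/\eta$ at the center of each child. The first child and $J$ later children would decrease $q^+-h$ by at least $\tau/2+J\eta\tau/64\ge\tau$, which ends the loop. This proves (a).

The radii $\tau/\eta$ along a branch sum to at most $4\Delta/\eta$. This completes (b).

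The tree is finite, and the root cannot return because $f$ cannot decrease by $2\Delta$. Hence the run stops in Step 2. By (2) and induction, every invocation satisfies $f(x)\le(q-h)(x)\le f(x^0)$. The function $q^+-g$ is a sum of at most $B$ penalties, so it is $\varepsilon$-Lipschitz. At the stopping point, for every $u$,
$$
g(x)-g(u)-\langle w,x-u\rangle-\varepsilon\|u-x\|\le q^+(x)-q^+(u)-\langle w,x-u\rangle<\tau\le\delta .
$$
This proves (c). ∎

**Proof of Lemma 7.** The first child has returned, so Step 5 gives
$$
(q^+-h)(z)\le(q^+-h)(c_j)-\tau/2\quad\text{for every }j. \tag{3}
$$
Suppose that $y_j\in K(z,\tau/4)$. The point $z$ is feasible in Step 4, and $c_j\in\mathcal X$. Thus
$$
q^+(c_j)\le q^+(z)+\langle y_j,c_j-z\rangle,
$$
$$
h(c_j)\ge h(z)+\langle y_j,c_j-z\rangle-\gamma\|c_j-z\|-\tau/4 .
$$
We have $\gamma\|c_j-z\|\le2\gamma\tau/\eta=\tau/8$. Subtracting the two inequalities gives $(q^+-h)(c_j)\le(q^+-h)(z)+3\tau/8$, which contradicts (3). ∎

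## VIII. PROOFS OF THEOREM 8 AND COROLLARY 9

**Proof of Theorem 8.** Correctness is Lemma 6(c). We bound the cost.

*Bodies are nested.* For $w\in\partial h(x)$ and $\alpha\ge0$,
$$
\mathbb B(w,\gamma)\subset K(x,\alpha)\subset\mathbb B(0,2),\qquad K(z,\alpha)\subset K(x,\alpha+4\|z-x\|). \tag{4}
$$
The last inclusion holds because $h(x)+\langle y,u-x\rangle-\gamma\|u-x\|$ is $4$-Lipschitz in $x$ when $\|y\|\le2$.

Fix an invocation and write $r=\tau/\eta$. A child has center $z\in\mathbb B(x,r)$ and target at most $\tau/2$. Its body therefore lies in $K(z,4r)\subset K(x,8r)$, the body of its parent.

*Later children have small bodies.* Fix a $(\tau/64)$-net $\mathcal N\subset\mathbb B(x,r)$ with
$$
|\mathcal N|\le(1+128/\eta)^n\le(5J)^n .
$$
By (4), each set $K(\bar z,3\tau/16)$ with $\bar z\in\mathcal N$ lies in $K(x,8r)$. These sets are determined before Step 3.

Call the invocation *good* if each of these sets with volume at least $J^{-D}\operatorname{vol}K(x,8r)$ contains a sample. Invocations with $\tau\le\delta$ are good by convention. A single sample hits any given such set with probability at least $J^{-D}/2$. Conditionally on the past, the invocation thus fails to be good with probability at most
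$$
(5J)^n\exp(-QJ^{-D}/2)\le\frac1{2P}.
$$

A later child with center $z$ has body $K(z,\tau/8)$. Choose $\bar z\in\mathcal N$ within $\tau/64$ of $z$. By (4),
$$
K(z,\tau/8)\subset K(\bar z,3\tau/16)\subset K(z,\tau/4).
$$
Lemma 7 shows that the middle set contains no sample. If the parent is good, the volume of the child's body is therefore less than $J^{-D}$ times that of the parent's body.

*The tree is small.* By (4), the volumes of any two bodies differ by a factor at most $(2/\gamma)^n\le J^n\le J^{D^2}$. If all ancestors of an invocation are good, its branch therefore passes to a later child at most $D-1$ times.

A branch with $i$ such passages is specified by $i$ choices of a later child and $i+1$ lengths of runs of first children. Hence the number of possible branches is at most
$$
\sum_{i=0}^{D-1}B^{i+1}J^i\le2B(BJ)^{D-1}\le P .
$$
With probability at least $1/2$, none of the first $P$ invocations fails to be good. In that event there is no invocation numbered $P+1$, since the first $P+1$ invocations would all have only good ancestors. The expected number of runs is therefore at most two.

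*The cost of sampling.* Let $\alpha=8\tau/\eta$ and
$$
\varphi(y)=\max_{u\in\mathcal X}\{h(x)-h(u)+\langle y,u-x\rangle-\gamma\|u-x\|\}.
$$
The function $\varphi$ is convex and vanishes at $w\in\partial h(x)$. The body is $\{y\in\mathbb B(0,2):\varphi(y)\le\alpha\}$.

Since $\tau>\delta$, Lemma 5(b) computes a lower estimate of $\varphi(y)$ with error at most $\zeta\alpha/3$ in $\mathcal O(n^2(B+\log(1/\zeta)))$ calls. Accept $y\in\mathbb B(0,2)$ if the estimate is at most $\alpha$. Rejections are correct. If $y$ is accepted, convexity shows that $w+(y-w)/(1+\zeta/3)$ belongs to the body, and this point is within $\zeta$ of $y$.

Lemma 5(a) now produces each sample with $\operatorname{poly}(n,B,J^D)$ calls. A run costs $PQ\operatorname{poly}(n,B,J^D)$ calls. Since $J\le33RB$, this is $(RB)^{\mathcal O(\sqrt n)}$. ∎

**Proof of Corollary 9.** Apply Theorem 8 with accuracy $\varepsilon/4$ and $\delta=\varepsilon^2/(8L_h)=\Delta/(8\Gamma)$. From its output, compute
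$$
x^+\in\arg\min_u\ \{g(u)-\langle w,u\rangle+(\varepsilon/2)\|u-x\|\}, \tag{5}
$$
which exists by (1). Optimality gives $\operatorname{dist}(w,\partial g(x^+))\le\varepsilon/2$ and
$$
f(x)-f(x^+)\ge g(x)-g(x^+)-\langle w,x-x^+\rangle\ge(\varepsilon/2)\|x^+-x\|. \tag{6}
$$
Since $\operatorname{gap}_{\varepsilon/4}(x,w)\le\delta$, we obtain $\|x^+-x\|\le4\delta/\varepsilon=\varepsilon/(2L_h)$. If $h$ is smooth, then $d(x^+)\le\varepsilon$. If $g$ is smooth, then $d(x)\le\varepsilon$. ∎

## IX. PROOF OF THEOREM 10

Let $\bar x$ be the result of the initial DCA step at iteration $t$. The function $g_t$ is $4L$-strongly convex and has a subgradient of norm at most $M$ at $\bar x$. Hence
$$
(g_t-r_2)(u)-(g_t-r_2)(\bar x)\ge2L\|u-\bar x\|^2-2M\|u-\bar x\|\ge-\frac{M^2}{2L}.
$$
Corollary 9 therefore applies, with $\Gamma=2R^2\max\{1,L_{r_2}/L\}$. This gives the stated number of calls per iteration.

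The rest follows the usual PAGE analysis [1], [3]. Put $s^t=x^{t+1}-x^t$ and $e^t=v^t-\nabla H(x^t)$. The inner solver does not increase $g_t-r_2$. Convexity of $H$ then gives
$$
F(x^{t+1})-F(x^t)\le\langle e^t,s^t\rangle-2L\|s^t\|^2\le\frac{\|e^t\|^2}{2L}-\frac{3L}2\|s^t\|^2. \tag{7}
$$
The point $x^{t+1}$ is $(\varepsilon/2)$-critical for $g_t-r_2$, and $H$ is $L$-smooth, so
$$
d(x^{t+1})\le\varepsilon/2+\|e^t\|+5L\|s^t\|. \tag{8}
$$

Let $\nu=0$ in the finite-sum setting and $\nu=\sigma^2/b$ in the online setting. Then $\mathbb E\|e^0\|^2\le\nu$, and [3, Lemmas 3 and 4] give
$$
\mathbb E\|e^{t+1}\|^2\le(1-p)\mathbb E\|e^t\|^2+\frac{(1-p)L^2}{b'}\mathbb E\|s^t\|^2+p\nu .
$$
These moments are finite by induction, using (7) and $\inf F>-\infty$. Write $\Sigma=T^{-1}\sum_{t<T}\mathbb E\|s^t\|^2$. Unrolling the recursion with $pb'=1$ yields
$$
T^{-1}\sum_{t<T}\mathbb E\|e^t\|^2\le L^2\Sigma+\nu .
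$$
Summing (7) now gives $L^2\Sigma\le L\Delta_0/T+\nu/2$. By (8) and Jensen's inequality,
$$
\mathbb E\,d(\hat x)\le\frac\varepsilon2+6\sqrt{\frac{L\Delta_0}T+\frac{3\nu}2}\le\varepsilon .
$$
The expected number of gradient computations is at most $b+T(pb+2b')$, as claimed. ∎

## X. PROOFS OF THEOREM 11 AND COROLLARY 12

### A. Construction

Let $m\ge1$ and $\ell$ be integers, with $\ell$ larger than a sufficiently large absolute constant. Put
$$
k=3m,\qquad \kappa=\ell^{-4},\qquad \Lambda=\ell^8,\qquad S=4\ell+1 .
$$
Let $\mathcal C\subset\mathbb B(0,4\ell)\subset\mathbb R^k$ be a maximal set with pairwise distances greater than $4$. Comparing volumes gives $|\mathcal C|\ge\ell^k$.

Fix the following $C^2$ functions. The first three are defined on $\mathbb R^k$ and are nonnegative, radial and nonincreasing in the radius. Their gradients and Hessians have norm $\mathcal O(1)$.

- $\omega$ equals $1$ at radii at most $1/2$ and $0$ at radii at least $1$. It satisfies $\|\nabla\omega\|\ge1$ wherever $\omega\in[1/4,3/4]$.
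- $\psi(u)=\omega(u/2)$.
- $\chi$ has radial derivative at most $-3$ at radii in $[1/2,10\ell]$ and vanishes at radii at least $11\ell$. Thus $\chi=\mathcal O(\ell)$.
- $\theta:\mathbb R\to[0,1]$ is a fixed function equal to $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$.
- $\phi:\mathbb R\to\mathbb R$ is nondecreasing, equals $\ell^2$ on $(-\infty,-2]$, has slope $\ell^2$ on $[-1,S+1]$, and is constant on $[S+2,\infty)$. Its first two derivatives are $\mathcal O(\ell^2)$.

We define instances $I$ and functions $\Psi_I$ recursively. All *keys* below belong to $\mathcal C$.

An instance of depth $0$ consists of an *exit key* $e$. Its variable is an *output register* $v\in\mathbb R^k$, and $\Psi_I(v)=-\chi(v-e)$.

An instance of positive depth is a list
$$
I=(a_0,\ I_1,\ a_1,\ I_2,\ \dots,\ I_\ell,\ a_\ell,\ e). \tag{9}
$$
Here the $a_i$ are keys, $e$ is the exit key, and $I_i$ is an instance of one smaller depth with exit key $e_i$. The variable is $(\xi_0,\xi')$. The first level $\xi_0=(s,u,v)\in\mathbb R\times\mathbb R^k\times\mathbb R^k$ consists of a clock, a work register and an output register. All the $I_i$ share the variable $\xi'$, whose output register we call $v'$.

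Define
$$
W_{2i}=\omega(u-a_i),\qquad W_{2i-1}=\omega(v'-e_i),
$$
$$
C_0=-\chi(u-a_0),\qquad C_{2\ell+1}=-\psi(u-a_\ell)\chi(v-e).
$$
For $1\le t\le2\ell$, with $a=a_{\lfloor t/2\rfloor}$ and $i=\lceil t/2\rceil$, define
$$
C_t=\kappa\,\psi(u-a)\Psi_{I_i}(\xi')-\psi(v'-e_i)\chi(u-a). \tag{10}
$$
Thus $C_t$ couples the two keys tested by $W_{t-1}$ and $W_t$. The clock interpolates the two sequences in alternation:
$$
W=W_0+\sum_{t=1}^{2\ell}\theta(s-2t+1)(W_t-W_{t-1}),\qquad
C=C_0+\sum_{t=0}^{2\ell}\theta(s-2t)(C_{t+1}-C_t).
$$
Finally, set
$$
\Psi_I=\phi(s)(1-2W)+C .
$$
The first term pushes the clock forward when the current key is present and backward when it is absent.

Call each clock and each register a *block*. Let $A=[0,S]$ for a clock and $A=\mathbb B(0,5\ell)$ for a register. In both cases let $A'=\mathbb B(0,20\ell)$. For a block $z$, put
$$
V(z)=\frac\Lambda2\left(\operatorname{dist}^2(z,A)+\operatorname{dist}^2(z,A')\right).
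$$
Write $\xi=(\xi_0,\xi_1,\dots)$ for the successive levels, and let $V(\xi_j)$ be the sum over the blocks of level $j$. Define
$$
F_I(\xi)=\Psi_I(\xi)+\sum_j\kappa^jV(\xi_j).
$$
For an instance of depth $m$, the DC program in the variables $x_j=\kappa^j\xi_j$ is
$$
g(x)=\Lambda\sum_{j=0}^m\kappa^{-j}\|x_j\|^2,\qquad h(x)=g(x)-F_I(\xi).
$$
Its dimension is $m(2k+1)+k\le10m^2$. The function $g$ does not depend on the keys.

### B. Regularity

**Lemma 14.** We have $|\Psi_I|=\mathcal O(\ell^3)$ and, for $i\le j$,
$$
\|\nabla_{\xi_j}\Psi_I\|+\|\nabla^2_{\xi_i\xi_j}\Psi_I\|=\mathcal O(\ell^3)\,\kappa^{\max\{j-1,0\}}. \tag{11}
$$
The function $h$ is convex, $\ell^{10}\sqrt m$-Lipschitz and $3\ell^{4m+8}$-smooth. Moreover, $f(0)-\inf f\le\ell^4/3$.

*Proof.* The recursion has the form
$$
\Psi_I=U_I(\xi_0,v')+\kappa\sum_{i=1}^\ell\lambda_i(\xi_0)\Psi_{I_i}(\xi').
$$
The function $U_I$ and its first two derivatives are $\mathcal O(\ell^3)$. At depth $0$ we take $U_I=\Psi_I$. The weights satisfy $\lambda_i\ge0$ and $\sum_i\lambda_i\le1$. Only boundedly many of them are nonzero near any point, so $\sum_i(\|\nabla\lambda_i\|+\|\nabla^2\lambda_i\|)=\mathcal O(1)$.

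Unrolling gives $\Psi_I=\sum_t\kappa^tY_t$. Here $Y_t$ is a sum, over the subinstances $t$ levels down, of products of the form
$$
\lambda(\xi_0)\cdots\lambda(\xi_{t-1})\,U(\xi_t,\xi_{t+1}).
$$
Each level occurs in at most one factor. A derivative in (11) therefore affects at most two factors. Summing from the innermost index outward shows that $Y_t$ and these derivatives of $Y_t$ are $\mathcal O(\ell^3)$. Since $Y_t$ does not depend on $\xi_j$ for $t<j-1$, the bounds on $\Psi_I$ follow.

Using $\kappa^{\max\{i,j\}}=\kappa^{(i+j)/2}\kappa^{|i-j|/2}$ in (11), we obtain
$$
|\langle\zeta,\nabla^2\Psi_I\,\zeta\rangle|\le\mathcal O(\ell^7)\sum_j\kappa^j\|\zeta_j\|^2 . \tag{12}
$$
The function $\Psi_I$ is locally independent of any block outside the interior of $A'$. Such blocks may be omitted from the right side of (12).

A block $z$ of level $j$ contributes $\kappa^j(\Lambda\|z\|^2-V(z))$ to $h+\Psi_I$. The gradient of this contribution is $\kappa^j\Lambda(\operatorname{proj}_Az+\operatorname{proj}_{A'}z)$. Almost everywhere, its Hessian lies between $0$ and $2\kappa^j\Lambda$ times the identity, and is at least $\kappa^j\Lambda$ times the identity inside $A'$.

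Thus $h$ has a Lipschitz gradient, and (12) gives
$$
0\preceq\nabla_\xi^2h\preceq3\Lambda\operatorname{diag}(\kappa^j)\quad\text{almost everywhere}.
$$
It follows that $h$ is convex and $3\Lambda\kappa^{-m}$-smooth in $x$. Also $\|\nabla_{x_j}h\|=\kappa^{-j}\|\nabla_{\xi_j}h\|=\mathcal O(\ell^9)$, which gives the Lipschitz bound. Finally, $V\ge0$ and $V(0)=0$, so $f(0)-\inf f\le2\sup|\Psi_I|\le\ell^4/3$. ∎

### C. Critical Points Contain the Exit Key

The extra term $E$ in the next lemma accounts for the force exerted by a parent instance.

**Lemma 15.** Let $E(v)$ be differentiable and nondecreasing along rays from $e$. If $\|\nabla_{\xi_j}(F_I+E)\|\le\kappa^j$ for every $j$, then $\|v-e\|<1/2$.

*Proof.* For a key $a$ and a register $z$ with $\|z-a\|\ge1/2$, we claim that
$$
\left\langle\nabla V(z)-\nabla\chi(z-a),\ \frac{z-a}{\|z-a\|}\right\rangle\ge3. \tag{13}
$$
Both $V$ and $-\chi(\cdot-a)$ are nondecreasing along rays from $a$, because $V$ is convex and minimized at $a$. If $\|z-a\|\le10\ell$, the term $\chi$ gives (13). Otherwise $\operatorname{dist}(z,A)\ge\|z-a\|/10$, and the directional derivative of $V$ is at least $V(z)/\|z-a\|\ge3$.

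At depth $0$, the lemma follows from (13). At positive depth we use induction and consider four cases for the clock.

*Case 1: $s\le0$.* The terms depending on $u$ are $V(u)-\chi(u-a_0)-2\phi(s)\omega(u-a_0)$. By (13), $\|u-a_0\|<1/2$, so $W=1$. Then $\partial_sF_I=V'(s)-\phi'(s)\le-\ell^2$, a contradiction.

*Case 2: $s\in[2t,2t+1]$ with $0\le t\le2\ell$.* Here $W=W_t$ and
$$
\partial_sF_I=\ell^2(1-2W_t)+\mathcal O(\ell),
$$
which forces $W_t\in[1/4,3/4]$. The register tested by $W_t$ is then within distance $1$ of a key, where $\nabla V=0$. In that register, the gradient of $2\phi W_t$ has norm at least $2\ell^2$. By Lemma 14, the gradient of $C$ has norm $\mathcal O(\ell)$. This contradicts the hypothesis.

*Case 3: $s\in[2t-1,2t]$ with $1\le t\le2\ell$.* Here $C=C_t$. Let $a$ and $i$ be as in (10). We establish two implications.

- If $\|v'-e_i\|<1$, then $\|u-a\|<1/2$. Indeed, $\psi(v'-e_i)=1$. The terms depending on $u$ are $V(u)-\chi(u-a)$, a nonpositive multiple of $\omega(u-a)$, and $\kappa\psi(u-a)\Psi_{I_i}$. The last has gradient $\mathcal O(1/\ell)$ in $u$, so (13) applies.
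- If $\|u-a\|<1$, then $\|v'-e_i\|<1/2$. Indeed, $\psi(u-a)=1$. With $\xi_0$ fixed, $F_I$ equals $\kappa(F_{I_i}+E')$ plus a constant, where $E'$ is a combination of $\omega(v'-e_i)$ and $\psi(v'-e_i)$ with nonpositive coefficients. The induction hypothesis applies.

If neither premise holds, then $W_{t-1}=W_t=0$ and $\partial_sF_I=\ell^2$. If either holds, both conclusions follow, so $W_{t-1}=W_t=1$ and $\partial_sF_I=-\ell^2$. Each alternative contradicts the hypothesis.

*Case 4: $s\ge S$.* If $\|u-a_\ell\|\ge1$, then $\partial_sF_I=V'(s)+\phi'(s)\ge\ell^2$, which is impossible. Hence $\psi(u-a_\ell)=1$. The terms depending on $v$ are $V(v)-\chi(v-e)+E(v)$, and (13) gives $\|v-e\|<1/2$. ∎

### D. Keys Are Revealed One at a Time

**Lemma 16.** Choose all keys of a depth-$m$ instance independently and uniformly from $\mathcal C$. An algorithm making fewer than $\ell^m$ evaluations outputs a $1$-critical point with probability at most $1/10$.

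*Proof.* Number the keys by expanding (9) recursively from left to right. Their total number satisfies $N_0=1$ and $N_m=\ell N_{m-1}+\ell+2$, so $\ell^m\le N_m\le5\ell^m$. The last key is the exit key of the whole instance.

Each key is compared with one fixed register. Say that a point *hits* the key if that register is within distance $2$ of it. If a point does not hit a key, every $\omega$ and $\psi$ centered at that key vanishes near the point.

For $j\ge2$, every occurrence of $\chi$ centered at key number $j$ is multiplied by a $\psi$ centered at a key numbered at least $j-1$. There are three possibilities:

- For a key $a_i$ with $i\ge1$, the factor is centered at $e_i$ or $e_{i+1}$.
- For the exit key of an instance of positive depth, the factor is centered at $a_\ell$.
- For the first key of a subinstance $I_i$, including one of depth $0$, all of $\Psi_{I_i}$ is multiplied by a factor centered at $a_{i-1}$ or $a_i$.

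Let $\Psi^{[t]}$ be obtained from $\Psi_I$ by replacing with zero every $\omega$, $\psi$ and $\chi$ centered at a key numbered above $t$. It depends only on the first $t$ keys. By the preceding observations, it agrees with $\Psi_I$ near any point that hits no key numbered $t$ or above.

Fix the algorithm's random seed, and treat its output as one further query. Simulate a run in which query $t$ is answered using $\Psi^{[t]}$ in place of $\Psi_I$. In this run, query $t$ is independent of all keys numbered $t$ or above. Since $\mathcal C$ has separation greater than $4$, the query hits each of these keys with probability at most $\ell^{-3m}$. The probability of any such hit is at most
$$
\ell^m\cdot5\ell^m\cdot\ell^{-3m}\le1/10 .
$$
If there is no such hit, the simulated and actual runs coincide, and the output does not hit the last key.

Finally, $\|\nabla f(x)\|\le1$ implies $\|\nabla_{\xi_j}F_I\|\le\kappa^j$ for every $j$. By Lemma 15 with $E=0$, every $1$-critical point hits the last key. ∎

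### E. Choice of Parameters

**Proof of Theorem 11.** Put $m_0=\lfloor\sqrt{n/10}\rfloor$ and $Z=\min\{\Gamma,R^{m_0}\}^{1/20}$. Let $m$ be the least positive integer with $Z^{1/m}\le R^{1/20}$, and let $\ell=\lfloor Z^{1/m}\rfloor$. Then $m\le m_0$.

If $m=1$, then $Z\ge\min\{\Gamma,R\}^{1/20}$. If $m\ge2$, minimality gives $Z^{1/m}\ge R^{1/40}$. Thus $\ell$ is as large as required once the constant in the theorem is large enough, and
$$
Z^{1/2}\le\ell^m\le Z .
$$

The construction uses at most $n$ coordinates. We add the squares of any remaining coordinates to $g$. By Lemma 14, the Lipschitz constant of $h$ is at most $\ell^{10}\sqrt m\le\sqrt R\,n^{1/4}\le R$. Its smoothness bound $L_*=3\ell^{4m+8}$ and the gap bound $\Delta_*=\ell^4/3$ satisfy $L_*\Delta_*\le\ell^{16m}\le\Gamma$.

Set $\beta=\varepsilon L_*/L_h$, and replace $g$ and $h$ by $\varepsilon\beta\,g(\cdot/\beta)$ and $\varepsilon\beta\,h(\cdot/\beta)$. The new $h$ is $M$-Lipschitz and $L_h$-smooth. The initial gap is at most $\varepsilon^2L_*\Delta_*/L_h\le\Delta$. The $\varepsilon$-critical points of the new problem correspond to the $1$-critical points of the old one.

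For fewer than $Z^{1/2}$ evaluations, Lemma 16 bounds the success probability by $1/10$ on average over the keys. Hence the same bound holds for some fixed choice of keys. ∎

**Proof of Corollary 12.** The lower bound follows from Theorem 11 and Markov's inequality. Since $\log\Gamma\le R^3$, Corollary 9 gives the upper bound $R^{\mathcal O(\sqrt n)}$.

For the upper bound $\mathcal O(\Gamma)$, iterate (5) with $w=\nabla h(x)$. A step of length at most $\varepsilon/(2L_h)$ ends at an $\varepsilon$-critical point. By (6), every longer step decreases $f$ by at least $\varepsilon^2/(4L_h)$. Thus at most $4\Gamma+1$ steps are needed. ∎
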